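# Readout Initialisation, Specialisation and Memory in Linear Networks over Long Task Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single task, hidden neurons race to fit the data, and a large initial readout weight is an advantage. We ask who wins when a network meets a long stream of tasks and receives a new random readout for each. We answer this for a two-layer linear network with white inputs and more neurons than task dimensions, trained to convergence by gradient flow on bounded i.i.d. linear tasks. Readouts are drawn from a bounded centred density and multiplied by a small scale $\varepsilon$.

Suppose the readout weights are uncorrelated with distinct variances, and the second-moment matrix of the tasks has distinct eigenvalues. Then the race is reversed. The neuron with the *smallest* variance learns the first principal component of the tasks, the next learns the second, and so on, while surplus neurons fall silent. Averaged over the stream, this holds with relative error $O(\varepsilon^2)$, without any regulariser or replay. An old readout still has average error $O(\varepsilon^2)$ after $\exp(c\varepsilon^{-4})$ further tasks. With rotation-invariant readouts, it is essentially no better than the zero predictor after order $\varepsilon^{-8}$ tasks.

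## 1 Introduction

A network can store a feature in one neuron or spread it over many. In a linear network the loss does not choose between these options, because rotating the hidden layer leaves the function unchanged. The choice is made by the training dynamics, and in particular by the imbalance between layers at initialisation (Kunin et al., 2024; Dominé et al., 2025). Building on the neural race of Saxe et al. (2022), Jarvis et al. (2025) showed that asymmetric readout weights promote specialisation in favour of the output-heavy neuron. They also showed that this shapes forgetting when a second task arrives with its own readout. Wang (2026) proved a single-task result of this kind for duplicated ReLU neurons with large imbalances.

In multi-head continual learning (Lee et al., 2021), however, the readout is initialised *once per task*. The initialisation scheme therefore keeps acting on the shared layer for as long as the network learns. Does the winner of the first race keep its lead? If not, what does the shared layer become?

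Several lines of work come close to these questions. Frati et al. (2023) found empirically that resetting the last layer improves continual learning. Shan et al. (2024) and Graldi et al. (2025) analyse forgetting in wide networks. Meta-learning rules provably recover the subspace spanned by linear tasks (Saunshi et al., 2020; Collins et al., 2022; Yüksel et al., 2024), without identifying what each neuron encodes. Individual principal components can be placed in individual neurons by giving the neurons unequal weights in the learning rule or penalty (Brockett, 1991; Oja et al., 1992; Bao et al., 2020). Finally, Pashakhanloo and Koulakov (2023) showed that sampling noise causes rotational drift in a regularised linear autoencoder. To our knowledge, no earlier result determines the neuron-level representation produced by repeated readout initialisation.

Our **main contributions**, for linear networks and small readouts under the assumptions of Sec. 2, are the following.

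- We show that the shared layer adapts until the covariance of the network's freshly initialised function matches the second moment of the tasks.
- For distinct readout variances and distinct task eigenvalues, we prove that neurons specialise to single principal components, in the opposite order to the neural race. This holds from any initial shared layer, with a bound on the number of tasks needed.
- We prove an exponential separation in memory lifetime between this specialised regime and the rotation-invariant one.

Sec. 2 introduces the model and the specialisation theorem. Sec. 3 explains the theorem through a potential that training decreases on average. Sec. 4 turns to forgetting, and Sec. 5 discusses limitations. The proofs are in Appendices A–D.

## 2 Specialisation in the task-stream framework

Inputs $x\in\mathbb R^d$ satisfy $\mathbb E xx^\top=I$, and task $k$ has labels $\beta_k\cdot x$. The student computes $h^\top Wx$ with a shared layer $W\in\mathbb R^{p\times d}$. When task $k$ arrives, a new readout is initialised at $h=\varepsilon\xi_k$. Both layers then follow gradient flow on $\frac12|\beta_k-W^\top h|^2$ until convergence, giving $(W_k,h_k)$. The readout $h_k$ is stored and never changed again. We assume throughout:

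- **(A1)** The $\beta_k$ are i.i.d. and bounded, and $\Sigma=\mathbb E\beta\beta^\top$ is positive definite.
- **(A2)** The $\xi_k$ are i.i.d., independent of the tasks, bounded and centred, and have a density. Their covariance is $B$.
- **(A3)** $p>d$. The initial matrix $W_0$ is arbitrary.

Larger input spaces are covered when the rows of $W_0$ lie in the span of the tasks, for instance when $W_0=0$. The rows then never leave that span, and $d$ denotes its dimension.

Let $\lambda_1\ge\dots\ge\lambda_d$ and $e_1,\dots,e_d$ be the eigenvalues and unit eigenvectors of $\Sigma$. We compare two regimes.

- **Asymmetric:** $B=\operatorname{diag}(b_1,\dots,b_p)$ with $b_1<\dots<b_p$, and $\lambda_1>\dots>\lambda_d$.
- **Symmetric:** the law of $\xi$ is rotation invariant.

In the asymmetric regime, let $\mathcal M$ be the set of $2^d$ matrices whose $i$-th row is

$$\pm\sqrt{\lambda_i/b_i}\;e_i^\top\quad(i\le d),\qquad 0\quad(i>d).$$

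We write $\|\cdot\|$ for the Frobenius norm. The positive constants $c,C$, and the meaning of "small $\varepsilon$", depend only on the laws of $\beta$ and $\xi$, and on any compact set or bound fixed in a lemma.

**Theorem 1 (Specialisation).** *Assume (A1)–(A3) and let $\varepsilon$ be small. For $N\ge1$ put*

$$\mathrm{err}_N=C\Big(\varepsilon^2+\frac{1+\|\varepsilon W_0\|^4}{N\varepsilon^6}\Big).$$

*(a) For every $B$,*
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\big\|W_k^\top(\varepsilon^2B)W_k-\Sigma\big\|\le \mathrm{err}_N .$$

*(b) In the asymmetric regime,*
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\operatorname{dist}(\varepsilon W_k,\mathcal M)\le \mathrm{err}_N .$$

The matrix $W^\top(\varepsilon^2B)W$ is the covariance of the student's input-output map just after a new readout is drawn. Part (a) therefore says that the network's prior comes to match the task distribution in second moment. Part (b) says which neuron carries each feature. From $W_0=0$, both errors are $O(\varepsilon^2)$ once $N\ge\varepsilon^{-8}$.

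The first task points the other way. From $W_0=0$, the readout and the columns of $W$ remain multiples of $\xi_1$. Neuron $i$ thus receives a fraction $\xi_{1,i}^2/|\xi_1|^2$ of $\|W_1\|^2$, which favours large readouts.

For example, take $d=1$, $p=2$ and $\xi$ uniform on $[-\cos\theta,\cos\theta]\times[-\sin\theta,\sin\theta]$ with $0<\theta<\pi/4$. This is a randomised form of the polar initialisation of Jarvis et al. (2025). The neuron with readout scale $\cos\theta$ usually takes the larger share of the first task. For every such $\theta$ and small enough $\varepsilon$, it is the neuron that the stream silences.

## 3 Specialisation explained using averaged dynamics

### 3.1 The effect of one task

Put $V=\varepsilon W$, $u=h/\varepsilon$ and $\eta=\varepsilon^4$. After rescaling time, training on one task reads

$$u'=Vr,\qquad V'=\eta\,ur^\top,\qquad r=\beta-V^\top u,\qquad u(0)=\xi. \tag{1}$$

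A small readout is therefore equivalent to a shared layer with relative learning rate $\eta$. Write $Q=VV^\top$ and $M=V^\top V$. The imbalance is conserved during a task (Arora et al., 2018; Du et al., 2018):

$$Q(t)-\eta\,u(t)u(t)^\top=Q(0)-\eta\,\xi\xi^\top. \tag{2}$$

Each new readout changes the conserved value, and these changes accumulate.

Appendix A shows that (1) converges almost surely to a pair $(V_+,u_+)$ with $V_+^\top u_+=\beta$. The matrices $V_k=\varepsilon W_k$ form a Markov chain, and $\mathbb E_V$ denotes expectation for the chain started at $V$.

**Lemma 1.** *Uniformly for $V$ in a compact set of full-rank matrices, $|u_+|\le C$ and $V_+=V+\eta Y+O(\eta^2)$, where*

$$Y=(\xi r_0^\top+VX_0)M^{-1},\qquad MX_0+X_0M=r_0r_0^\top,\qquad r_0=\beta-V^\top\xi .$$

*The mean of $Y$ is*

$$f(V)=(VX-BV)M^{-1},\qquad MX+XM=\Sigma+V^\top BV. \tag{3}$$

The term $-BV$ causes the reversal. A random readout adds an error to the output, and training removes part of this error by shrinking the input weights of the neurons responsible. When $d=1$ and $B$ is diagonal, the flow $\dot V=f(V)$ gives

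$$\frac{d}{dt}\log\Big|\frac{V_i}{V_j}\Big|=\frac{b_j-b_i}{|V|^2}.$$

### 3.2 A potential for the shared layer

For general $d$, the averaged dynamics decrease the potential

$$\Phi(V)=\operatorname{tr}(V^\top BV)-\operatorname{tr}\big(\Sigma\log V^\top V\big),$$

where $\Phi=+\infty$ on rank-deficient matrices. The first term is a neuron-wise weight decay, of the kind that Bao et al. (2020) impose explicitly. Here it arises from initialisation alone. Define

$$D(V)=\|V^\top BV-\Sigma\|^2+\|BQ-QB\|^2,\qquad \mathcal E=\{V:D(V)=0\}.$$

**Lemma 2.** *The sublevel sets of $\Phi$ are compact. On each of them, $\langle\nabla\Phi,f\rangle\le-cD$. The zeros of $f$ are exactly the points of $\mathcal E$.*

**Lemma 3.** *In the asymmetric regime:*

*(a) $\mathcal E$ is finite and $\mathcal M=\arg\min\Phi$.*

*(b) $D\ge c\operatorname{dist}(\cdot,\mathcal E)^2$ on each sublevel set of $\Phi$.*

*(c) At each point of $\mathcal E\setminus\mathcal M$, the Jacobian of $f$ has a real positive eigenvalue.*

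### 3.3 From the potential to the task stream

Two obstacles separate these lemmas from Theorem 1.

First, averaging fails near rank-deficient matrices. There, a task could be learned by rotating features already in use or by activating a spare direction. This is the competition that Lee et al. (2022) identified behind Maslow's hammer. Lemma 4 in Appendix A shows that a spare direction keeps the change in $V$ small, however singular $V$ is. The readout must then be large, and by (2) this pushes the chain away from the singularity.

Second, the chain could linger at a wrong assignment of neurons to components. The randomness of the readouts excites the unstable direction of every such assignment. Escape from unstable points is a classical theme in stochastic approximation (Pemantle, 1990; Benaïm and Hirsch, 1999). Appendix C proves directly the quantitative version needed here.

## 4 Continual learning

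After $n$ further tasks, the root-mean-square test error on task $k$ is $|W_{k+n}^\top h_k-\beta_k|$. It is zero for $n=0$. Let $\overline F(n)$ and $\underline F(n)$ be the upper and lower limits, as $N\to\infty$, of

$$\frac1N\sum_{k=1}^N\mathbb E\,\big|W_{k+n}^\top h_k-\beta_k\big| .$$

For comparison, the zero predictor has error $\mathbb E|\beta|$.

**Theorem 2 (Memory).** *Assume (A1)–(A3) and let $\varepsilon$ be small.*

*(a) In the asymmetric regime,*
$$\overline F(n)\le C\varepsilon^2\qquad\text{for all } n\le\exp(c\varepsilon^{-4}).$$

*(b) In the symmetric regime,*
$$\underline F(n)\ge\mathbb E|\beta|-Ce^{-c\varepsilon^8n}-C\varepsilon^4\qquad\text{for all } n .$$

In both regimes the network fits every new task exactly and, by Theorem 1(a), learns the task statistics. The regimes differ in whether the hidden layer has a preferred orientation. With symmetric readouts the orientation diffuses, as in Pashakhanloo and Koulakov (2023), and stored readouts become useless. With asymmetric readouts each neuron is held to its component. An old task is then lost only if the chain crosses a barrier of $\Phi$.

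## 5 Limitations and Perspectives

The results concern linear networks with white inputs, population gradient flow and spare neurons. The bounds are averages over the stream, so they do not protect the earliest tasks, which are learned before the shared layer settles. The constants depend on the gaps between the $b_i$ and between the $\lambda_i$. We have not optimised them, and we report no simulations.

Boundedness excludes untruncated Gaussian readouts. Theorem 2 also leaves open the case of equal variances without rotation invariance.

The diagonal of (2) remains valid for two-layer ReLU networks, so repeated initialisation constrains those networks too. Whether it also reverses their race is a natural next question.

## References

- Arora, Cohen, Hazan (2018). On the optimization of deep networks: implicit acceleration by overparameterization. ICML.
- Bao, Lucas, Sachdeva, Grosse (2020). Regularized linear autoencoders recover the principal components, eventually. NeurIPS.
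- Benaïm, Hirsch (1999). Stochastic approximation algorithms with constant step size whose average is cooperative. Ann. Appl. Probab. 9.
- Brockett (1991). Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. Linear Algebra Appl. 146.
- Collins, Mokhtari, Oh, Shakkottai (2022). MAML and ANIL provably learn representations. ICML.
- Dominé et al. (2025). From lazy to rich: exact learning dynamics in deep linear networks. ICLR.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Frati et al. (2023). Reset it and forget it: relearning last-layer weights improves continual and transfer learning. arXiv:2310.07996.
- Graldi, Breccia, Lanzillotta, Hofmann, Noci (2025). The importance of being lazy: scaling limits of continual learning. arXiv:2506.16884.
- Hajek (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14.
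- Jarvis, Lee, Dominé, Saxe, Sarao Mannelli (2025). A theory of initialisation's impact on specialisation. ICLR; arXiv:2503.02526.
- Kunin et al. (2024). Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS.
- Lee, Goldt, Saxe (2021). Continual learning in the teacher-student setup: impact of task similarity. ICML.
- Lee, Sarao Mannelli, Clopath, Goldt, Saxe (2022). Maslow's hammer for catastrophic forgetting: node re-use vs node activation. ICML.
- Oja, Ogawa, Wangviwattana (1992). Principal component analysis by homogeneous neural networks. IEICE Trans. Inf. Syst.
- Pashakhanloo, Koulakov (2023). Stochastic gradient descent-induced drift of representation in a two-layer neural network. ICML.
- Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18.
- Saunshi, Zhang, Khodak, Arora (2020). A sample complexity separation between non-convex and convex meta-learning. ICML.
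- Saxe, Sodhani, Lewallen (2022). The neural race reduction. ICML.
- Shan, Li, Sompolinsky (2024). Order parameters and phase transitions of continual learning in deep neural networks. arXiv:2407.10315.
- Wang (2026). Hidden gauge controls feature specialization in ReLU networks. arXiv:2608.06766.
- Yüksel, Boursier, Flammarion (2024). First-order ANIL provably learns representations despite overparametrization. ICLR.

## Appendix A. Dynamics within one task

Here $V,Q,M$ denote initial values, $V(t)$ is the moving matrix, and $\nu=|u|^2$. We write $b_{\min}>0$ for the least eigenvalue of $B$.

### A.1 Convergence

Equation (1) gives $r'=-(V(t)^\top V(t)+\eta\nu I)r$. Hence

$$|r|'\le-\eta\nu|r|,\qquad \int_0^\infty|u'|^2\,dt\le\tfrac12|r_0|^2. \tag{4}$$

Evaluating the quadratic forms in (2) at $u$ gives $\eta\nu(\nu-|\xi|^2)\le|V(t)^\top u|^2$, so

$$\nu\le|\xi|^2+|\beta-r|/\sqrt\eta. \tag{5}$$

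By (2), (4) and (5), the flow is bounded and exists for all time.

Since $p>d$, there is a unit vector $\omega$ with $V^\top\omega=0$. Almost surely $a_0=\omega\cdot\xi\ne0$, and we choose the sign of $\omega$ so that $a_0>0$. Put $a=\omega\cdot u$ and $w=V(t)^\top\omega$. Then (2) gives

$$|w|^2=\eta(a^2-a_0^2),\qquad V(t)w=\eta(au-a_0\xi). \tag{6}$$

By continuity $a\ge a_0$, so $\nu\ge a^2\ge a_0^2$. Thus $r$ decays exponentially, and the flow converges with $V_+^\top u_+=\beta$. Taking $t\to\infty$ in (2) and (5) gives, for every $V$,

$$\|Q_+-Q\|\le C\sqrt\eta. \tag{7}$$

### A.2 Proof of Lemma 1

Fix a bounded neighbourhood of the compact set on which the Gram matrix is at least $mI$, with $m>0$. While $V(t)$ stays in it, $|r|\le Ce^{-mt}$. Hence $|u|\le C$ and $\|V(t)-V\|\le C\eta$, so for small $\eta$ it never leaves.

Consequently $r'=-(M+O(\eta))r$, and Duhamel's formula gives

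$$r=e^{-Mt}r_0+O(\eta te^{-mt}),\qquad u=\xi+VM^{-1}(I-e^{-Mt})r_0+O(\eta).$$

The matrix $X_0=\int_0^\infty e^{-Mt}r_0r_0^\top e^{-Mt}dt$ solves $MX_0+X_0M=r_0r_0^\top$. Therefore

$$\int_0^\infty ur^\top dt=\xi r_0^\top M^{-1}+VM^{-1}\big(r_0r_0^\top M^{-1}-X_0\big)+O(\eta)=Y+O(\eta).$$

Finally, $\mathbb E\xi r_0^\top=-BV$ and $\mathbb Er_0r_0^\top=\Sigma+V^\top BV$, which gives (3). ∎

### A.3 Nearly singular shared layers

**Lemma 4.** *Fix $R,\alpha>0$. If $\|V\|\le R$ and $a_0\ge\alpha$, then $\|V_+-V\|\le C\eta^{1/32}$, whatever the rank of $V$.*

*Proof.* We have $a'=w\cdot r$ and $w'=\eta ar$. Put $\varphi=w\cdot r/a$. Differentiating and using (6),

$$\varphi'=\eta|r|^2-\varphi^2-\eta\Big(u-\frac{a_0}{a}\xi\Big)\cdot u'-\eta\nu\varphi .$$

Also by (6), $\varphi^2\le\eta(1-a_0^2/a^2)|r|^2$. So $|\varphi|\le\sqrt\eta\,|r|$ and $\eta|r|^2-\varphi^2\ge\eta\alpha^2|r|^2/\nu$.

Integrate up to $T=\eta^{-9/8}$, noting that $\varphi(0)=0$ and $u\cdot u'=\nu'/2$:

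$$\alpha^2\int_0^T\frac{|r|^2}{\nu}\le\frac{|\varphi(T)|}{\eta}+\frac{\nu(T)}2+|\xi|\int_0^T|u'|+\sqrt\eta\int_0^T\nu|r| .$$

By (4) and (5), the third term is at most $C\sqrt T$ and the others are at most $C\eta^{-1/2}$. Thus $\int_0^T|r|^2/\nu\le C\sqrt T$.

Now $\|V_+-V\|\le\int_0^\infty\eta\sqrt\nu\,|r|\,dt$. By (4), the integrand is at most $-|r|'/\sqrt\nu$. Put $\Lambda=\eta^{-1/8}$ and split the integral into three parts.

- Times $t\ge T$ contribute at most $|r(T)|/\alpha\le C\exp(-\alpha^2\eta^{-1/8})$.
- Times with $\nu\ge\Lambda$ contribute at most $|r_0|/\sqrt\Lambda\le C\eta^{1/16}$.
- By Cauchy–Schwarz, the remaining times contribute at most $\eta\Lambda\int_0^T|r|/\sqrt\nu\le C\eta\Lambda T^{3/4}=C\eta^{1/32}$. ∎

**Corollary 5.** *Put $q(V)=2b_{\min}\|V\|^2+\mathbb E_V|u_+|^2$. For each $A>0$ there is a compact set of full-rank matrices outside which $q\ge2A$ for all small $\eta$.*

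*Proof.* Choose $R$ with $2b_{\min}R^2\ge2A$. It suffices to treat $\|V\|\le R$ with $|Vv|\le\delta$ for some unit vector $v$, where $\delta$ is a small constant.

Since $\xi$ is bounded and $\mathbb E(\omega\cdot\xi)^2\ge b_{\min}$, the event $(\omega\cdot\xi)^2\ge b_{\min}/2$ has probability at least $c$, uniformly in $\omega$. It is independent of $\beta$. On this event, Lemma 4 gives

$$|\beta\cdot v|=|u_+\cdot V_+v|\le|u_+|(\delta+C\eta^{1/32}).$$

Hence $\mathbb E_V|u_+|^2\ge c\lambda_d(\delta+C\eta^{1/32})^{-2}$, which exceeds $2A$ for small $\delta$ and $\eta$. ∎

## Appendix B. The potential and its equilibria

### B.1 Proof of Lemma 2

Choose orthonormal bases in which $V_{ii}=s_i>0$ for $i\le d$ and all other entries vanish. In these bases $B$ and $\Sigma$ need not be diagonal. Put $m_i=s_i^2$ and $H_{ij}=\Sigma_{ij}/(s_is_j)$.

We have $\Phi\ge\sum_i(b_{\min}m_i-\Sigma_{ii}\log m_i)$ with $\Sigma_{ii}\in[\lambda_d,\lambda_1]$. Each summand is bounded below and diverges as $m_i\to0$ or $m_i\to\infty$. So the sublevel sets are compact.

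Solving (3) entrywise gives

$$f_{ij}=\frac{m_iH_{ij}-m_jB_{ij}}{s_j(m_i+m_j)}\quad(i,j\le d),\qquad f_{ij}=-\frac{B_{ij}}{s_j}\quad(i>d). \tag{8}$$

Along $\dot V=f$, symmetrising in $i$ and $j$ yields

$$\frac d{dt}\operatorname{tr}(V^\top BV)=\sum_{i,j\le d}(B_{ij}H_{ij}-B_{ij}^2)-2\sum_{i>d\ge j}B_{ij}^2 .$$

Put $y_{ij}=\log(m_i/m_j)$ and $\rho_{ij}=y_{ij}/\sinh y_{ij}\in(0,1]$, with the usual limits at $y_{ij}=0$. Then

$$\dot M_{ij}=s_if_{ij}+s_jf_{ji}=\frac{2s_is_j}{m_i+m_j}\big(H_{ij}\cosh y_{ij}-B_{ij}\big).$$

The derivative of $\log M$ has entries $\dot M_{ij}\,y_{ij}/(m_i-m_j)$, read as $\dot M_{ij}/m_i$ when $m_i=m_j$. Therefore

$$\frac d{dt}\operatorname{tr}(\Sigma\log M)=\sum_{i,j\le d}\rho_{ij}H_{ij}\big(H_{ij}\cosh y_{ij}-B_{ij}\big).$$

Subtracting and completing the square,

$$-\dot\Phi=\sum_{i,j\le d}\Big[\Big(B_{ij}-\frac{1+\rho_{ij}}2H_{ij}\Big)^2+\Big(y_{ij}\coth y_{ij}-\frac{(1+\rho_{ij})^2}4\Big)H_{ij}^2\Big]+2\sum_{i>d\ge j}B_{ij}^2 .$$

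For bounded $y$ we have $y\coth y-1\ge cy^2$ and $0\le1-\rho\le C|y|$. So each square bracket is at least $c[(B_{ij}-H_{ij})^2+y_{ij}^2H_{ij}^2]$. After reducing $c$, it is also at least $c[(B_{ij}-H_{ij})^2+y_{ij}^2B_{ij}^2]$.

Setting $m_i=0$ for $i>d$, we have

$$(V^\top BV-\Sigma)_{ij}=s_is_j(B_{ij}-H_{ij}),\qquad (BQ-QB)_{ij}=(m_j-m_i)B_{ij}.$$

Thus $-\dot\Phi\ge cD$. In particular, $f=0$ implies $D=0$. The converse follows from (8) and the last display. ∎

### B.2 Proof of Lemma 3

**(a)** Since the $b_i$ are distinct, $BQ=QB$ means that the rows $v_i$ of $V$ are orthogonal. The other condition in $D=0$ reads $\sum_ib_iv_iv_i^\top=\Sigma$. Since the $\lambda_j$ are distinct, there is an injection $\pi$ with $v_{\pi(j)}=\pm\sqrt{\lambda_j/b_{\pi(j)}}\,e_j$, and all other rows vanish. At such a point,

$$\Phi=\sum_j\lambda_j(1-\log\lambda_j)+\sum_j\lambda_j\log b_{\pi(j)} .$$

By the rearrangement inequality, this is least exactly when $\pi(j)=j$ for all $j$. The minimum of $\Phi$ is attained at a critical point, which lies in $\mathcal E$ by Lemma 2. This proves (a).

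For (b) and (c), fix $V^*\in\mathcal E$ and use the $e_j$ as input basis. Relabel the neurons and flip their signs so that $V^*_{jj}=s_j>0$. The $b_i$ are then no longer sorted, and $\lambda_j=b_jm_j$. Consider a perturbation $\Delta$ of $V^*$.

**(b)** The derivative of $V\mapsto(V^\top BV-\Sigma,\ BQ-QB)$ has the following entries:

- $2b_js_j\Delta_{jj}$ for $j\le d$;
- $(b_i-b_j)s_j\Delta_{ij}$ for $i>d\ge j$;
- $b_is_i\Delta_{ij}+b_js_j\Delta_{ji}$ and $(b_i-b_j)(s_j\Delta_{ij}+s_i\Delta_{ji})$ for $i\ne j$ with $i,j\le d$.

The last pair has determinant $(b_i-b_j)(\lambda_i-\lambda_j)\ne0$. So the derivative is injective, which gives (b) near $\mathcal E$. Compactness gives it elsewhere.

**(c)** At $V^*$ we have $X=\operatorname{diag}(b_1,\dots,b_d)$ and $V^*X=BV^*$. Differentiating (3),

$$\delta f=(\Delta X-B\Delta+V^*\delta X)M^{-1},\qquad \delta X_{ij}=-\frac{b_js_i\Delta_{ij}+b_is_j\Delta_{ji}}{m_i+m_j}.$$

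For $i>d$ this gives $\delta f_{ij}=(b_j-b_i)\Delta_{ij}/m_j$. There is thus a positive eigenvalue whenever a silent neuron has smaller variance than an active one.

For $i\ne j$ with $i,j\le d$, it gives

$$\delta f_{ij}=\frac{(\lambda_j-\lambda_i-b_im_j)\Delta_{ij}-b_is_is_j\Delta_{ji}}{m_j(m_i+m_j)} .$$

The invariant block on $(\Delta_{ij},\Delta_{ji})$ has determinant

$$\frac{(\lambda_i-\lambda_j)(b_j-b_i)}{m_im_j(m_i+m_j)} .$$

This is negative if $\lambda_i>\lambda_j$ and $b_i>b_j$, so the block then has a real positive eigenvalue. Every point of $\mathcal E\setminus\mathcal M$ falls into one of these two cases. ∎

## Appendix C. Proof of Theorem 1

### C.1 A global drift inequality

Taking the trace of (2) and of its square at $t=\infty$, and using $V_+^\top u_+=\beta$, gives

$$\operatorname{tr}Q_+-\operatorname{tr}Q=\eta(|u_+|^2-|\xi|^2),$$

$$\operatorname{tr}Q_+^2-\operatorname{tr}Q^2=2\eta(|\beta|^2-|V^\top\xi|^2)+\eta^2(|\xi|^4-|u_+|^4).$$

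Put $\Psi(V)=\|Q-\frac12I\|^2$ and $A=2\operatorname{tr}\Sigma+\operatorname{tr}B+\mathbb E|\xi|^4$. For every $V$ and $\eta\le1$, it follows that

$$\mathbb E_V\Psi(V_+)-\Psi(V)\le\eta\,(A-q(V)). \tag{9}$$

Choose $L$ so that $\{\Phi<L\}$ contains $\mathcal E$ and the compact set of Corollary 5. Define

$$\mathcal D(V)=\begin{cases}D(V),&\Phi(V)\le L,\\ 1+q(V),&\Phi(V)>L.\end{cases}$$

Take smooth nondecreasing functions $\chi$ and $\psi$ as follows. Let $\chi(s)=s$ for $s\le L+2$, with $\chi$ constant for $s\ge L+3$. Let $\psi=0$ for $s\le L$ and $\psi=1$ for $s\ge L+1$. Put $\mathcal V=\kappa\chi(\Phi)+\psi(\Phi)\Psi$. We claim that, for a large constant $\kappa$ and every $V$,

$$\mathbb E_V\mathcal V(V_+)-\mathcal V(V)\le-c\eta\,\mathcal D(V)+C\eta^2. \tag{10}$$

*Case $\Phi(V)\le L+2$.* By Lemma 1, the left side is $\eta\langle\nabla\mathcal V,f\rangle+O(\eta^2)$. If $\Phi\le L$, Lemma 2 gives the claim. If $L<\Phi\le L+2$, then $D\ge c$, while $q$ and $\langle\nabla(\psi(\Phi)\Psi),f\rangle$ are bounded. A large $\kappa$ gives the claim.

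*Case $\Phi(V)>L+2$.* First, $\Phi(V_+)\ge L+1$. Otherwise (7) would place the singular values of $V$ in a fixed compact subinterval of $(0,\infty)$. Lemma 1 would then give $\|V_+-V\|\le C\eta$, and hence $\Phi(V)<L+2$.

So $\psi(\Phi)=1$ at both $V$ and $V_+$. Since $q\ge2A$, the mean increment of $\Psi$ is at most $-\eta q/2\le-c\eta\mathcal D$ by (9). If $\Phi\le L+3$, the mean increment of $\chi(\Phi)$ is at most $C\eta^2$ by Lemmas 1 and 2. Otherwise it is nonpositive, because $\chi$ is already at its maximum. This proves (10).

The function $\mathcal V$ is bounded below, and $\mathcal V(V_0)\le C(1+\|V_0\|^4)$. Put $\tau=(1+\|V_0\|^4)/N$. Summing (10),

$$\frac1N\sum_{k<N}\mathbb E\mathcal D(V_k)\le C(\eta+\tau/\eta). \tag{11}$$

We have $\|V^\top BV-\Sigma\|\le\sqrt{\mathcal D}+C\mathcal D$ everywhere, and $\sqrt{\tau/\eta}\le\sqrt\eta+\tau\eta^{-3/2}$. Part (a) follows from (11) and Jensen's inequality.

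### C.2 Escape from wrong assignments

Assume the asymmetric regime. Lemma 3(b) and the definition of $q$ give $\operatorname{dist}(V,\mathcal E)^2\le C\mathcal D(V)$ for all $V$.

Fix $V^*\in\mathcal E\setminus\mathcal M$. Let $\ell$ be a real left eigenvector of the Jacobian of $f$ at $V^*$, with eigenvalue $\mu>0$. Put $z(V)=\langle\ell,V-V^*\rangle$, so that

$$\langle\ell,f(V)\rangle=\mu z+O(\|V-V^*\|^2).$$

**The noise excites this direction.** Suppose that $\langle\ell,Y\rangle=0$ almost surely at $V^*$. For fixed $\beta$, this quantity is a polynomial in $\xi$. As $\xi$ has a density, the polynomial vanishes identically for almost every $\beta$.

Write $\xi=\xi_\perp+V^*M^{-1}(\beta-r_0)$, where $\xi_\perp$ is orthogonal to the columns of $V^*$. Treat $\xi_\perp$ and $r_0$ as free variables, and put $\tilde\ell=\ell M^{-1}$. The polynomial becomes

$$\xi_\perp^\top\tilde\ell\,r_0+\beta^\top M^{-1}V^{*\top}\tilde\ell\,r_0+(\text{a quadratic form in }r_0).$$

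The first term forces the columns of $\tilde\ell$ to lie in the column space of $V^*$. Since $\Sigma$ is positive definite, the second forces $V^{*\top}\tilde\ell=0$. Hence $\ell=0$, a contradiction. By continuity, $\mathbb E\langle\ell,Y\rangle^2\ge c$ near $V^*$.

**A test function.** Choose $\delta>0$ so that, on the ball of radius $3\delta$ about $V^*$, this bound holds, $\Phi<L$, and $V^*$ is the nearest point of $\mathcal E$. Let $g(z)=\sqrt{z^2+\eta}$. Then

$$g'=z/g,\qquad g''=\eta/g^3,\qquad |g'''|\le3/\eta .$$

For $\|V-V^*\|\le\delta$, Lemma 1 and Taylor's theorem give

$$\mathbb E_Vg(z(V_+))-g(z)\ge\frac{\eta\mu z^2}{g}+\frac{c\eta^3}{g^3}-C\eta\mathcal D(V)-C\eta^2 .$$

The first two terms sum to at least $c\eta^{3/2}$. To see this, use the first when $z^2\ge\eta$ and the second otherwise.

Let $\Gamma$ be $g(z(V))$ multiplied by a smooth nonnegative cutoff, equal to one within distance $2\delta$ of $V^*$ and zero beyond $3\delta$. Then $\Gamma$ is bounded and Lipschitz, uniformly in $\eta$. At distances between $\delta$ and $3\delta$, its increment is at most $C\eta\le C\eta\mathcal D$ in absolute value. Beyond $3\delta$, its increment is nonnegative. So for every $V$,

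$$\mathbb E_V\Gamma(V_+)-\Gamma(V)\ge c\eta^{3/2}\,\mathbf 1\{\|V-V^*\|\le\delta\}-C\eta\mathcal D(V)-C\eta^2 .$$

Summing and using (11),

$$\frac1N\sum_{k<N}\mathbb P(\|V_k-V^*\|\le\delta)\le C(\sqrt\eta+\tau\eta^{-3/2}).$$

Take one $\delta$ for all the finitely many $V^*$. Then

$$\operatorname{dist}(V,\mathcal M)\le C\sqrt{\mathcal D(V)}+C\sum_{V^*\in\mathcal E\setminus\mathcal M}\mathbf 1\{\|V-V^*\|\le\delta\}.$$

Averaging, and using (11) again, proves part (b). ∎

## Appendix D. Proof of Theorem 2

In the symmetric regime, $B=bI$ and $\mathcal E=\{V:bV^\top V=\Sigma\}$. The potential is constant on this set, so $\mathcal E=\arg\min\Phi$, and we also call it $\mathcal M$. In both regimes put $\Phi_*=\min\Phi$ and

$$\mathcal G=\{\Phi\le\Phi_*+\delta/2\},\qquad\mathcal G'=\{\Phi\le\Phi_*+\delta\}.$$

Choose $\delta$ so that $\Phi_*+\delta<L$ and $\mathcal G'\cap\mathcal E=\mathcal M$. In the asymmetric regime, also require that $\mathcal G'$ lie in small, well-separated balls about the points of $\mathcal M$.

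Write $\operatorname{Av}$ for $\limsup_N\frac1N\sum_{k=1}^N$, and put $u_k=h_k/\varepsilon$. By (11), $\operatorname{Av}\mathbb E\mathcal D(V_k)\le C\eta$.

### D.1 Two estimates

**Exit times.** We use the exponential drift argument of Hajek (1982). On $\mathcal G'\setminus\mathcal G$, the variable $(\Phi(V_+)-\Phi(V))/\eta$ is bounded and has mean at most $-c$, by Lemmas 1 and 2. So for a small constant $\theta>0$, the function $S=\exp(\theta(\Phi-\Phi_*)/\eta)$ satisfies $\mathbb E_VS(V_+)\le S(V)$ there. On $\mathcal G$, we have $S(V_+)\le Ce^{\theta\delta/(2\eta)}$.

Start the chain in $\mathcal G$ and stop it on leaving $\mathcal G'$. After $n$ steps, $\mathbb ES\le C(n+1)e^{\theta\delta/(2\eta)}$. At an exit, $S>e^{\theta\delta/\eta}$. With $n_*=\lfloor e^{\theta\delta/(4\eta)}\rfloor$ and $\eta$ small, Markov's inequality gives

$$\mathbb P_V(\text{the chain leaves }\mathcal G'\text{ within }n_*\text{ steps})\le\eta\qquad(V\in\mathcal G). \tag{12}$$

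**Rare events.** We have $\|V\|^2\le C+C\mathcal D(V)$. Also $|u_k|\le C$ when $\Phi(V_{k-1})\le L$, and $\mathbb E[|u_k|^2;\Phi(V_{k-1})>L]\le\mathbb E\mathcal D(V_{k-1})$. Hence, for any events $\mathcal B_k$ and any fixed $n$,

$$\operatorname{Av}\mathbb E\big[1+\|V_{k+n}\|\,|u_k|\,;\,\mathcal B_k\big]\le C\operatorname{Av}\mathbb P(\mathcal B_k)+C\eta. \tag{13}$$

### D.2 The asymmetric regime

Let $n<n_*$. Call task $k$ good if $V_{k-1}\in\mathcal G$ and $V_k,\dots,V_{k+n}\in\mathcal G'$. Since $\mathcal G$ contains a neighbourhood of $\mathcal M$, Theorem 1(b) and (12) bound the average probability of a bad task by $C\sqrt\eta$. By (13), bad tasks contribute at most $C\sqrt\eta$ to $\overline F(n)$.

For a good task, $|u_k|\le C$ and all steps have size $O(\eta)$. So $V_k$ and $V_{k+n}$ have the same nearest point in $\mathcal M$. As $V_k^\top u_k=\beta_k$,

$$|V_{k+n}^\top u_k-\beta_k|\le C\big(\operatorname{dist}(V_k,\mathcal M)+\operatorname{dist}(V_{k+n},\mathcal M)\big).$$

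Theorem 1(b) now gives $\overline F(n)\le C\sqrt\eta=C\varepsilon^2$. ∎

### D.3 The symmetric regime

For $V\in\mathcal G'$, let $U=VM^{-1/2}$. Write $\xi=U\zeta+a\omega$, with $a>0$ and $\omega$ a unit vector orthogonal to the columns of $U$. By rotation invariance, $\omega$ is centred and independent of $(\zeta,a,\beta)$. The law of this triple does not depend on $V$.

The flow (1) commutes with isometric embeddings of the hidden space. Therefore

$$U_+=UR+\omega\gamma^\top,\qquad R^\top R+\gamma\gamma^\top=I,$$

where the matrix $R$, the vector $\gamma$ and $M_+$ are functions of $(M,\zeta,a,\beta)$ alone. Lemma 1 gives

$$R=I+O(\eta),\qquad \gamma=\eta aM^{-3/2}r_0+O(\eta^2).$$

The orthogonal polar factor of $R$ is $I+O(\eta)$, so $RR^\top=I-\gamma\gamma^\top+O(\eta^3)$. Since $r_0=\beta-M^{1/2}\zeta$ and $\mathbb E[a^2\zeta]=0$, we have $\mathbb E[a^2r_0r_0^\top]\succeq(p-d)b\,\Sigma$. Thus

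$$\mathbb E\,RR^\top\preceq(1-c\eta^2)I. \tag{14}$$

Define $T_n(V)=\mathbb E_V[V_n;\ V_0,\dots,V_n\in\mathcal G']$. Membership of $\mathcal G'$ depends only on $M$, and $\omega$ averages to zero. By induction, $T_n(V)=U\,t_n(M)$, where $t_n=0$ off $\mathcal G'$ and, on $\mathcal G'$,

$$t_0(M)=M^{1/2},\qquad t_n(M)=\mathbb E[R\,t_{n-1}(M_+)].$$

For a unit vector $v$, (14) gives $\mathbb E|R^\top v|\le(1-c\eta^2)^{1/2}$. Each step therefore contracts $\sup_M\|t_n(M)\|_{\rm op}$ by this factor, and

$$\|T_n(V)\|\le Ce^{-c\eta^2n}. \tag{15}$$

Now fix $n$, and put $n'=\min(n,n_*)$ and $j=k+n-n'\ge k$. Call task $k$ good if $\Phi(V_{k-1})\le L$, $V_j\in\mathcal G$ and $V_j,\dots,V_{k+n}\in\mathcal G'$. Since $\mathcal D\ge c$ outside $\mathcal G$, (11) and (12) bound the average probability of a bad task by $C\eta$.

Let $\hat\beta_k=\beta_k/|\beta_k|$, or zero if $\beta_k=0$. Then

$$|V_{k+n}^\top u_k-\beta_k|\ge|\beta_k|-\hat\beta_k^\top V_{k+n}^\top u_k .$$

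Consider the last term. On good tasks, condition on the history up to time $j$. By (15), its expectation is at most $Ce^{-c\eta^2n'}\le Ce^{-c\eta^2n}+C\eta$. On bad tasks, (13) bounds its average by $C\eta$. Hence

$$\underline F(n)\ge\mathbb E|\beta|-Ce^{-c\eta^2n}-C\eta ,$$

which is part (b), since $\eta=\varepsilon^4$. ∎
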